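# A short convergence proof for a hybrid FR-DY conjugate gradient algorithm for unconstrained optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the global convergence of the hybrid three-term conjugate gradient method of Abubakar, Kumam, Malik, Chaipunya and Ibrahim. For a continuously differentiable objective on $\mathbb R^n$, under either the Wolfe or the Armijo-type line search, every accumulation point of the iterates is stationary. If the initial level set is bounded, the whole sequence of gradients tends to zero. This contains both of the original convergence theorems. The proof uses one algebraic identity and one convergent subsequence. It needs no Lipschitz constant, Zoutendijk condition, mean value theorem or explicit estimate of the length of the search direction.

**Keywords:** unconstrained optimization; three-term conjugate gradient method; global convergence; line search

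## 1. Introduction

This paper concerns the convergence of a hybrid conjugate gradient (CG) method for the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$ has a continuous gradient $g=\nabla f$. Starting from $x_0$, a CG method moves along directions $d_k$ with step sizes $\alpha_k>0$:

$$x_{k+1}=x_k+\alpha_kd_k,\qquad k=0,1,\dots \tag{1.2}$$

Write $g_k=g(x_k)$ and $y_{k-1}=g_k-g_{k-1}$, and let $\|\cdot\|$ denote the Euclidean norm. The classical direction is $d_k=-g_k+\beta_kd_{k-1}$. The Fletcher–Reeves (FR) [5] and Dai–Yuan (DY) [4] methods take

$$\beta_k^{FR}=\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\qquad \beta_k^{DY}=\frac{\|g_k\|^2}{d_{k-1}^Ty_{k-1}}.$$

Several authors have modified the classical direction so that descent does not depend on the line search. Hager and Zhang [8] did so by adding a correction to $\beta_k$. M. Li [10] used a three-term direction modelled on the memoryless BFGS method. Building on Li's work, Abubakar et al. [1] introduced a hybrid three-term (HTT) method that combines the FR and DY parameters. A related hybrid of two other parameters appears in [2].

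The main result of [1] is that $\liminf_{k\to\infty}\|g_k\|=0$, provided that the initial level set is bounded and $g$ is Lipschitz continuous near it. It is proved in two settings:

- under the Wolfe line search, when $\sum_k\|d_k\|^{-2}=\infty$ [1, Theorem 2.6];
- under an Armijo-type line search [1, Theorem 2.8].

The first proof derives the Zoutendijk condition. The second estimates the CG parameters, then the direction, and then the step size.

Descent methods can also be studied near an accumulation point, an approach found in Polak [11]. Bertsekas [3, Proposition 1.2.1] treats gradient-related directions with the usual Armijo rule by applying the mean value theorem at the last rejected step. For multicriteria steepest descent, Fliege and Svaiter [6] hold a trial step fixed while passing to the limit. B. Li, Ni and Zhang [9, Theorem 4.2] study Wolfe steps without Lipschitz continuity, for directions that satisfy a uniform angle condition.

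We borrow the accumulation point approach and the fixed trial step from these works. Our contribution is a shorter route through the analysis of the HTT method. After one substitution, its direction is a polynomial in quantities that stay bounded near any nonstationary point. This supplies a limiting descent direction, which each line search rules out in a few lines. Section 2 contains the proof and relies on no result from the references. Section 3 compares it with the earlier proofs.

## 2. Algorithm and theoretical results

The HTT direction is

$$d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1}+\gamma_kg_k,\quad k\ge1, \tag{2.1}$$

where

$$\beta_k=\frac{\|g_k\|^2}{w_k}-\frac{\|g_k\|^2\,g_k^Td_{k-1}}{w_k^2},\qquad \gamma_k=-t_k\frac{g_k^Td_{k-1}}{w_k}. \tag{2.2}$$

We allow any scalars $t_k$ and $w_k>0$ such that, for a fixed $\lambda>0$,

$$0\le t_k\le1,\qquad w_k\ge\lambda\|d_{k-1}\|\min\{1,\|g_k\|\}. \tag{2.3}$$

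The method stops at a stationary point if $g_k=0$, so we consider infinite runs with $g_k\neq0$ for all $k$.

**Remark 2.1.** The parameters (2.2) are those used in the proofs of [1, Lemmas 2.3 and 2.7]. In [1], $t_k$ is truncated to $[0,\bar t\,]$ with $\bar t<1$. The denominator $w_k$ is a maximum that combines the FR and DY denominators with a safeguard, which enters the analysis as $w_k\ge\lambda\|d_{k-1}\|\|g_k\|$. Condition (2.3) covers this safeguard, and also $w_k\ge\lambda\|d_{k-1}\|$, whatever the other entries of the maximum are.

The first lemma is the descent property of [1], obtained here from a scalar quadratic.

**Lemma 2.2.** *For $k\ge1$, put $u_k=d_{k-1}/w_k$ and $a_k=g_k^Tu_k$. Then the direction given by (2.1)–(2.3) is*

$$d_k=-(1+t_ka_k)\,g_k+(1-a_k)\|g_k\|^2u_k. \tag{2.4}$$

*Moreover, $g_k^Td_k\le-\frac34\|g_k\|^2$ for all $k\ge0$.*

*Proof.* Substituting (2.2) into (2.1) gives (2.4). Hence, for $k\geq 1$,

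$$-\frac{g_k^Td_k}{\|g_k\|^2}=1-(1-t_k)a_k+a_k^2\ \ge\ 1-|a_k|+a_k^2=\Big(|a_k|-\frac12\Big)^2+\frac34 .$$

For $k=0$, the left side equals $1$. □

We consider the same two line searches as [1]. The Wolfe conditions [12], with $0<\vartheta<\sigma<1$, are

$$f(x_k)-f(x_{k+1})\ge-\vartheta\alpha_k\,g_k^Td_k, \tag{2.5}$$

$$g_{k+1}^Td_k\ge\sigma\,g_k^Td_k. \tag{2.6}$$

The Armijo-type line search (see [7]), with $\rho,\vartheta\in(0,1)$, takes $\alpha_k$ to be the largest $\alpha\in\{1,\rho,\rho^2,\dots\}$ such that

$$f(x_k)-f(x_k+\alpha d_k)\ge\vartheta\alpha^2\|d_k\|^2. \tag{2.7}$$

The following assumption is needed only for the last assertion of the theorem.

**Assumption 2.3.** The set $\mathcal L=\{x: f(x)\le f(x_0)\}$ is bounded.

**Theorem 2.4.** *Let $f:\mathbb R^n\to\mathbb R$ be continuously differentiable. Let $\{x_k\}$ be generated by (1.2) and (2.1)–(2.3), with either the Wolfe or the Armijo-type line search. Then $g$ vanishes at every accumulation point of $\{x_k\}$. If Assumption 2.3 holds, then*

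$$\lim_{k\to\infty}\|g_k\|=0. \tag{2.8}$$

*Proof.* Suppose that $x_k\to\bar x$ along an infinite index set $K$, and that $\bar g=g(\bar x)\ne0$. By Lemma 2.2, both line searches decrease $f$. So the whole sequence $\{f(x_k)\}$ converges to $f(\bar x)$, and

$$\Delta_k:=f(x_k)-f(x_{k+1})\to0. \tag{2.9}$$

Along $K$ we have $g_k\to\bar g\neq0$, so $u_k$ is bounded by (2.3). By (2.4), $d_k$ is a fixed polynomial in $(g_k,u_k,t_k)$, so it is bounded along $K$ too. Shrinking $K$, we may assume that $d_k\to\bar d$ along $K$. Lemma 2.2 then gives

$$\bar g^T\bar d\le-\tfrac34\|\bar g\|^2<0. \tag{2.10}$$

In the two cases below, limits are taken along $K$.

*Wolfe line search.* By (2.5), (2.9) and (2.10), we have $\alpha_k\le\Delta_k/(\vartheta|g_k^Td_k|)\to0$. Thus $x_{k+1}=x_k+\alpha_kd_k\to\bar x$. Passing to the limit in (2.6) gives $(1-\sigma)\bar g^T\bar d\ge0$, which contradicts (2.10).

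*Armijo-type line search.* The function $\alpha\mapsto f(\bar x)-f(\bar x+\alpha\bar d)-\vartheta\alpha^2\|\bar d\|^2$ vanishes at $0$ and has derivative $-\bar g^T\bar d>0$ there. We can therefore fix a trial step $\tau=\rho^j$ with

$$f(\bar x)-f(\bar x+\tau\bar d)>\vartheta\tau^2\|\bar d\|^2 .$$

By continuity, $\tau$ passes the test (2.7) for all large $k\in K$, so $\alpha_k\ge\tau$ for these $k$. Since $\bar d\neq 0$ by (2.10),

$$\Delta_k\ge\vartheta\tau^2\|d_k\|^2\to\vartheta\tau^2\|\bar d\|^2>0,$$

which contradicts (2.9).

This proves the first assertion. Under Assumption 2.3, the iterates lie in the bounded set $\mathcal L$. A subsequence with $\|g_k\|\ge\epsilon>0$ would then have a nonstationary accumulation point. Hence (2.8) holds. □

**Remark 2.5.** Theorem 2.4 contains Theorems 2.6 and 2.8 of [1]. It replaces the lower limit by a limit, and it drops both the Lipschitz assumption and the hypothesis $\sum_k\|d_k\|^{-2}=\infty$. For example, it applies to $f(x)=\|x\|^{3/2}$, whose gradient is not Lipschitz continuous near the minimizer.

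## 3. Comparison with earlier proofs

Apart from the proof in [1], the shortest earlier route known to us combines two general arguments. One first proves sufficient descent and $\|d_k\|\le C\|g_k\|$, which together give a uniform angle condition. One then follows [9] for Wolfe steps and adapts [3] to the test (2.7). Table 1 lists what each route uses in addition to sufficient descent.

**Table 1.** Ingredients of the convergence proofs.

| Ingredient | Proof in [1] | Route through [3, 9] | Section 2 |
|---|---|---|---|
| Estimate of the direction length in terms of the gradient | yes | yes | no |
| Lipschitz constant of $g$ | yes | no | no |
| Zoutendijk series | yes | no | no |
| Explicit lower bound on the step size | yes | no | no |
| Analysis of the last rejected step | yes | yes | no |
| Mean value theorem or Taylor expansion at moving points | yes | yes | no |
| Convergent subsequence | no | yes | yes |

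The savings have two sources. First, we need the directions to be bounded only near one nonstationary point, and this can be read off from (2.4). Second, the trial step $\tau$ is chosen once, at the limit, and continuity carries it back to the iterates. An argument through the last rejected step $\alpha_k/\rho$ must show that such a step exists and then control $g$ on a segment that changes with $k$. Neither task arises here. The price of using compactness is that the proof gives no convergence rate.

Two by-products of the analysis in [1] are not needed for Theorem 2.4. We record that both follow from Lemma 2.2.

**Remark 3.1.** If $w_k\ge\lambda\|d_{k-1}\|\|g_k\|$, then $|a_k|\le\|g_k\|\|u_k\|\le1/\lambda$. So (2.4) gives the trust region property $\|d_k\|\le(1+1/\lambda)^2\|g_k\|$.

**Remark 3.2.** The conditional statement [1, Theorem 2.6] extends beyond the HTT method to arbitrary $w_k>0$, by the usual Zoutendijk argument. Let Assumption 2.3 hold, let $g$ be $L$-Lipschitz on $\mathcal L$, and suppose that $\|g_k\|\ge\epsilon>0$ for all $k$. With $\delta=\frac34\epsilon^2$, the Wolfe conditions and Lemma 2.2, whose proof does not use the safeguard, give

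$$\vartheta\delta\alpha_k\le\Delta_k,\qquad (1-\sigma)\delta\le(g_{k+1}-g_k)^Td_k\le L\alpha_k\|d_k\|^2 .$$

Thus $\|d_k\|^{-2}$ is at most a constant multiple of $\Delta_k$. Since $f$ is bounded below on $\mathcal L$, it follows that $\sum_k\|d_k\|^{-2}<\infty$.

## 4. Conclusions

Both convergence theorems for the hybrid FR-DY method follow from the identity (2.4) and one passage to a subsequence. For a continuously differentiable objective with a bounded initial level set, the gradients tend to zero under either the Wolfe or the Armijo-type line search. The parameters $t_k$ and $w_k$ enter only through (2.3), so the proof also covers every other choice that satisfies this condition.
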